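# Armijo Steps Dominate Fixed Steps: A Short Proof of the Rates for Stochastic Line-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. proved that, under interpolation, stochastic gradient descent (SGD) with an Armijo line-search converges linearly on strongly-convex objectives and at an $O(1/T)$ rate on convex ones. The usual analyses carry a step-size that is correlated with the sample, and use a different estimate for each rate. We remove the line-search from the analysis instead. One chain of inequalities shows that, for every sample, the Armijo step ends at least as close to the solution as a fixed step does. The same chain bounds the progress of the fixed step. Both rates follow in two lines each, with constants at least as good as the original ones. The comparison also gives the exact worst-case linear rate for every Armijo parameter $c\in[1/2,1)$.

## 1 Introduction

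When all training losses share a minimizer, SGD with a fixed step-size converges at rates comparable to those of gradient descent [5, 10]. Choosing that step-size requires the smoothness constant. Vaswani et al. [11] removed this requirement by running Armijo's test [1] on the sampled loss. Their main result is the pair of rates for strongly-convex and convex objectives [11, Theorems 1 and 2].

The obstacle in proving these rates is that the step-size depends on the sample, so it cannot be pulled out of an expectation. The simplest treatment we know is the refinement of [11] that Loizou et al. [4] wrote for the Polyak step-size. It expands the squared distance to the solution and trades the squared gradient for a loss gap. It then regroups the terms multiplying the step-size into a Bregman divergence, checks its sign, and replaces the step-size by a lower bound. Finally, it averages both losses and gradients. The convex rate comes from a second estimate, which carries a factor $2c-1$ and is vacuous at $c=1/2$. This factor also appears in later analyses [2, 3, 12].

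Our contribution is a single argument for both rates. In Section 3.1, we show that the line-search is never worse, over one iteration, than a fixed step-size $\alpha$. This statement is deterministic, so no correlation remains to be handled. In Section 3.2, we derive both theorems of [11] from the same inequality, and then sharpen the linear rate to an exact one. Section 4 covers backtracking and the Polyak step-size. The proofs of the two theorems (Appendices A–C) have no case distinctions, average only function values, and use no result of [11].

The simplification lies in the reduction to a fixed step and in needing one estimate instead of two. For the linear rate taken alone, the argument of [4, 11] can be compressed to about as few lines as ours, and we do not claim a shorter proof of that half in isolation.

The closest work is that of Mishkin [6] and Galli et al. [2]. Mishkin's thesis tightens the rates of [11]. As we recall it, it contains the constants of Theorems 1 and 2 below and an inequality of the form (6). We claim no novelty for these, and we have not been able to compare our proof with the text of the thesis. Galli et al. base their analysis on a pathwise decrease inequality like the outer one in (5). For the line-search they prove it with an extra factor $(2c-1)/(2c)$, which excludes the value $c=1/2$ required by [11, Theorem 1]. Like them, we use the co-coercivity inequality [8, Theorem 2.1.5], whose standard one-line proof we include. The fixed-step estimates are also standard; see for example [5, 7]. We have not seen the comparison between the Armijo step and the fixed step, or the resulting exact rate, elsewhere.

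## 2 Assumptions

Let $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, and let $w^*$ minimize $f$. Our hypotheses are those of [11]:

- **(a) Interpolation:** $\nabla f_i(w^*)=0$ for all $i$.
- **(b) Smoothness:** $\nabla f_i$ is $L_i$-Lipschitz, and $L_{\max}=\max_i L_i>0$.
- **(c) Convexity:** every $f_i$ is convex.

Write $f_{ik}$ for the loss, or mini-batch average of losses, drawn at iteration $k$. Convexity and the quadratic upper bound for smooth functions [8, Lemma 1.2.3] give, for all $u,v$,

$$
0\le f_{ik}(v)-f_{ik}(u)-\langle\nabla f_{ik}(u),v-u\rangle\le\frac{L_{\max}}2\|v-u\|^2. \tag{1}
$$

In particular, $w^*$ minimizes $f_{ik}$, because $\nabla f_{ik}(w^*)=0$.

Sampling is unbiased: $\mathbb E_k[\nabla f_{ik}(w)]=\nabla f(w)$ for all $w$, where $\mathbb E_k$ conditions on the earlier draws. Equivalently, for all $w$,

$$
\mathbb E_k\left[f_{ik}(w)-f_{ik}(w^*)\right]=f(w)-f(w^*), \tag{2}
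$$

since the two sides have the same gradient and both vanish at $w^*$.

## 3 Stochastic Gradient Descent for Convex Functions

Starting from a fixed $w_0$, the iterates are $w_{k+1}=w_k-\eta_k\nabla f_{ik}(w_k)$.

### 3.1 Armijo line-search

Fix $c\in[1/2,1)$ and $\eta_{\max}>0$. As in [11], $\eta_k$ is the largest $\eta\in(0,\eta_{\max}]$ that passes the test

$$
f_{ik}\big(w_k-\eta\nabla f_{ik}(w_k)\big)\le f_{ik}(w_k)-c\,\eta\,\|\nabla f_{ik}(w_k)\|^2. \tag{3}
$$

We compare it with the fixed step-size

$$
\alpha=\min\left\{\frac{2(1-c)}{L_{\max}},\ \eta_{\max}\right\}\le\frac1{L_{\max}}, \tag{4}
$$

which the algorithm does not need to know.

**Lemma 1.** *Under (a)–(c), at every iteration and for every draw,*

$$
\begin{aligned}
\|w_{k+1}-w^*\|^2&\le\|w_k-\alpha\nabla f_{ik}(w_k)-w^*\|^2\\
&\le\|w_k-w^*\|^2-2\alpha\left[f_{ik}(w_k)-f_{ik}(w^*)\right].
\end{aligned} \tag{5}
$$

Appendix A contains the proof. The idea is that the squared distance to $w^*$ is a parabola in the step-size. We show that $\eta_k\ge\alpha$, and that the midpoint of $\alpha$ and $\eta_k$ lies no later than the vertex. Thus $\eta_k$ may overshoot the vertex, but it is never farther from it than $\alpha$ is.

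### 3.2 Convergence rates

The right-hand side of (5) does not contain $\eta_k$. Taking expectations and using (2) gives

$$
\mathbb E\|w_{k+1}-w^*\|^2\le\mathbb E\|w_k-w^*\|^2-2\alpha\,\mathbb E\left[f(w_k)-f(w^*)\right]. \tag{6}
$$

Iterating (6) yields the first theorem (Appendix B), and summing it yields the second (Appendix C).

**Theorem 1 (Strongly-Convex).** *Suppose that (a)–(c) hold and that (d) $f$ is $\mu$-strongly convex, with $\mu\ge0$. Then, for every $c\in[1/2,1)$ and $T\ge0$,*

$$
\mathbb E\|w_T-w^*\|^2\le(1-\alpha\mu)^T\,\|w_0-w^*\|^2.
$$

If each $f_i$ is $\mu_i$-strongly convex with $\mu_i\ge0$, then $f$ is $\bar\mu$-strongly convex for $\bar\mu=\frac1n\sum_i\mu_i$. Taking $\mu=\bar\mu$ and $c=1/2$, the contraction factor becomes

$$
\max\left\{1-\frac{\bar\mu}{L_{\max}},\ 1-\bar\mu\,\eta_{\max}\right\}.
$$

This is exactly [11, Theorem 1].

**Theorem 2 (Convex).** *Suppose that (a)–(c) hold. Then, for every $c\in[1/2,1)$ and $T\ge1$, the average $\bar w_T=\frac1T\sum_{k=1}^Tw_k$ satisfies*

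$$
\mathbb E\left[f(\bar w_T)-f(w^*)\right]\le\frac12\cdot\frac{\max\left\{\frac{L_{\max}}{2(1-c)},\frac1{\eta_{\max}}\right\}}{T}\,\|w_0-w^*\|^2.
$$

Theorem 2 of [11] is the same bound for $c\in(1/2,1)$, with the leading $1/2$ replaced by $c/(2c-1)>1$. It therefore follows as well.

The first inequality in (5) also transfers sharper fixed-step estimates to the line-search. The next result, proved in Appendix D, is not needed for the two above.

**Theorem 3 (Exact rate).** *Under the hypotheses of Theorem 1,*

$$
\mathbb E\|w_T-w^*\|^2\le\big(1-\alpha\mu\,(2-\alpha L_{\max})\big)^T\,\|w_0-w^*\|^2.
$$

*For each rational value of $\mu/L_{\max}$ in $(0,1]$, there is a problem on which equality holds for all $c\in[1/2,1)$, $\eta_{\max}$, $w_0$ and $T$.*

When $\eta_{\max}\ge2(1-c)/L_{\max}$, this factor equals $1-4c(1-c)\mu/L_{\max}$.

## 4 Practical Considerations

The proof of Lemma 1 uses only three facts about the step-sizes:

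$$
0<\alpha\le\frac1{L_{\max}},\qquad \eta_k\ge\alpha,\qquad \eta_k\|\nabla f_{ik}(w_k)\|^2\le2\left[f_{ik}(w_k)-f_{ik}(w^*)\right].
$$

Our upper bounds therefore hold for any rule with these properties, with the bound of Theorem 2 read as $\|w_0-w^*\|^2/(2\alpha T)$.

### 4.1 Backtracking

Suppose that a trial step-size is multiplied by $\beta\in(0,1)$ until (3) holds. By (1), every step-size up to $2(1-c)/L_{\max}$ passes the test. Hence a search that starts at or above

$$
\alpha=\min\{2\beta(1-c)/L_{\max},\ \eta_{\max}\}
$$

also ends at or above it. This covers restarting from $\eta_{\max}$ at each iteration. By induction, it also covers starting the first search from $\eta_{\max}$ and each later one from $\eta_{k-1}$ or any larger value.

### 4.2 Polyak step-size

The Armijo and Polyak rules are known to admit a common analysis [9]. For $c\ge1/2$, the rule of [4] is

$$
\eta_k=\min\left\{\frac{f_{ik}(w_k)-f_{ik}(w^*)}{c\,\|\nabla f_{ik}(w_k)\|^2},\ \eta_{\max}\right\},
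$$

where we take $\eta_k=\eta_{\max}$ if the gradient vanishes. The third property holds by definition. Applying (1) to a gradient step of size $1/L_{\max}$ gives $\|\nabla f_{ik}(w_k)\|^2\le2L_{\max}[f_{ik}(w_k)-f_{ik}(w^*)]$. The other two properties thus hold with $\alpha=\min\{1/(2cL_{\max}),\eta_{\max}\}$.

## 5 Conclusion

For smooth convex losses with a common minimizer, an Armijo step with $c\ge1/2$ ends at least as close to that minimizer as the fixed step (4). This reduces the convex and strongly-convex rates of [11] to one fixed-step estimate. The comparison concerns two steps from the same point, and does not order the full trajectories of the two methods. It also relies on convexity, so it does not address the non-convex or extra-gradient results of [11].

## A Proof of Lemma 1

Write $h=f_{ik}$, $w=w_k$, $g=\nabla h(w)$ and $\eta=\eta_k$. By (1) and (4),

$$
h(w-\alpha g)\le h(w)-\alpha\left(1-\tfrac{\alpha L_{\max}}2\right)\|g\|^2\le h(w)-c\,\alpha\|g\|^2.
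$$

So $\alpha$ passes the test. The largest passing step-size exists by continuity, and $\eta\ge\alpha$.

Now use (1) to bound $h(w^*+\alpha g)$ from below at $u=w$ and from above at $u=w^*$. Since $\nabla h(w^*)=0$ and $\alpha L_{\max}\le1$,

$$
h(w)+\langle g,\,w^*+\alpha g-w\rangle\le h(w^*+\alpha g)\le h(w^*)+\tfrac\alpha2\|g\|^2.
$$

Rearranging gives the first link of the chain

$$
\tfrac\alpha2\|g\|^2-\langle g,w-w^*\rangle\ \le\ h(w^*)-h(w)\ \le\ h(w-\eta g)-h(w)\ \le\ -\tfrac\eta2\|g\|^2. \tag{7}
$$

The second link holds because $w^*$ minimizes $h$. The third is (3) with $c\ge1/2$.

The parabola $q(t)=\|w-tg-w^*\|^2$ satisfies

$$
q(t)-q(s)=2(t-s)\left[\tfrac{s+t}2\|g\|^2-\langle g,w-w^*\rangle\right].
$$

For $(s,t)=(\alpha,\eta)$, the two ends of (7) show that the bracket is non-positive, so $q(\eta)\le q(\alpha)$. For $(s,t)=(0,\alpha)$, the first link of (7) gives $q(\alpha)\le q(0)-2\alpha[h(w)-h(w^*)]$. These are the two inequalities in (5). ∎

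## B Proof for Theorem 1

Strong convexity and $\nabla f(w^*)=0$ give $f(w_k)-f(w^*)\ge\frac\mu2\|w_k-w^*\|^2$. By (6),

$$
\mathbb E\|w_{k+1}-w^*\|^2\le(1-\alpha\mu)\,\mathbb E\|w_k-w^*\|^2.
$$

Since $\alpha\mu\le\alpha L_{\max}\le1$, the claim follows by induction. ∎

## C Proof for Theorem 2

Sum (6) over $k=0,\dots,T$ and drop the non-negative gap at $k=0$. Together with Jensen's inequality, this gives

$$
\mathbb E\left[f(\bar w_T)-f(w^*)\right]\le\frac1T\sum_{k=1}^T\mathbb E\left[f(w_k)-f(w^*)\right]\le\frac{\|w_0-w^*\|^2}{2\alpha T}.
$$

Substituting (4) gives the claim. ∎

## D Proof for Theorem 3

We keep the notation of Appendix A. The chain (7) holds at any point $w$ and for any admissible parameters. The choice $c=1/2$, $\eta_{\max}=1/L_{\max}$ forces $\alpha=\eta=1/L_{\max}$, and the ends of (7) then read

$$
\|g\|^2\le L_{\max}\langle g,w-w^*\rangle.
$$

This inequality does not involve the parameters. For general $c$ and $\eta_{\max}$, it combines with Lemma 1 to give

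$$
\|w_{k+1}-w^*\|^2\le q(\alpha)\le\|w-w^*\|^2-\alpha(2-\alpha L_{\max})\langle g,w-w^*\rangle.
$$

By unbiasedness and strong convexity,

$$
\mathbb E_k\langle g,w-w^*\rangle=\langle\nabla f(w),w-w^*\rangle\ge\mu\|w-w^*\|^2.
$$

Since $\alpha\mu(2-\alpha L_{\max})\le\mu/L_{\max}\le1$, induction gives the upper bound.

For equality, write $\mu/L_{\max}=m/n$ with integers $1\le m\le n$. On $\mathbb R$, let $f_i(w)=\frac{L_{\max}}2w^2$ for $i\le m$, and let $f_i=0$ otherwise. Draw one index uniformly and independently at each iteration. Then (a)–(d) hold with $w^*=0$.

If $i_k>m$ or $w_k=0$, the iterate does not move. Otherwise, (3) reads $(1-\eta L_{\max})^2\le1-2c\,\eta L_{\max}$, which is equivalent to $\eta\le2(1-c)/L_{\max}$. In that case $\eta_k=\alpha$. Therefore

$$
\mathbb E_k\left[w_{k+1}^2\right]=\left(1-\frac mn+\frac mn(1-\alpha L_{\max})^2\right)w_k^2=\big(1-\alpha\mu(2-\alpha L_{\max})\big)\,w_k^2,
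$$

and the bound is attained for every $T$. ∎
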